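# Missing Variance Bounds Violations of Parallel Trends in Event Studies with Convex Gaussian Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event study estimators require parallel trends after treatment, which pretrends cannot verify. I show that the variance of the control group can verify it, under no anticipation and two further assumptions. First, untreated outcome growth has stable covariances. Second, units wait as long as a latent Gaussian vector, which enters outcome growth linearly, lies in a convex set. This set may be common to all units, or may vary across unobserved types that are each more likely than not to stay untreated. Timing may depend on past, present and future shocks. The squared selection bias of the control group is then at most an explicit, optimal constant times the variance that the group has lost. This bounds the average effect on the treated at every date, with no sensitivity parameter. When an additional, observable equality holds, every cohort-specific dynamic effect is point identified even though parallel trends fails.

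## 1 Introduction

Sun and Abraham (2021) show that the leads and lags of a two-way fixed effects regression mix effects from different periods, so that the leads do not test parallel trends. They propose to estimate cohort-specific effects and then average them. This removes the contamination but keeps the parallel trends assumption, which they note is often violated when units choose their own timing. Even uncontaminated leads describe only the periods before treatment. A unit that adopts because of news about its future can have no pretrend at all.

This paper first shows that the violation of parallel trends after treatment can be bounded from the data. Selection on a shock changes the mean of that shock among the units left behind, and under the assumptions below it also lowers the variance. The change in the mean is confounded with the time effect. The loss of variance is not.

Let $E$ be the date of first treatment, and suppose that nobody is treated through period 0. Let $S_t=\Pr(E>t)$. Let $DID_t$ compare the mean of $Y_t-Y_0$ between units treated by $t$ and the rest, and let $ATT_t$ be the average effect on the former. I assume no anticipation, stable covariances of untreated outcome growth, and a common convex rule of selection on Gaussian variables. If outcomes are observed back to period $-t$, then

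$$
|DID_t-ATT_t|\le\frac{\sqrt{\kappa(S_t)}}{1-S_t}\sqrt{\operatorname{Var}(Y_0-Y_{-t})-\operatorname{Var}(Y_t-Y_0\mid E>t)},\tag{1}
$$

where

$$
\kappa(S)=\frac{\phi(c)}{\phi(c)+cS},\qquad c=\Phi^{-1}(S),\tag{2}
$$

and $\phi$ and $\Phi$ are the standard normal density and distribution function. The right side of (1) is observed. I call the difference of variances the *missing variance*. The dimension of the selection variables, their relation to past and future outcomes, and the way the rule changes over time are all unknown. The constant cannot be improved. The rule may also differ across unobserved types, with $\kappa$ replaced by one, provided that each type stays untreated with probability above one half. The threshold of one half is exact.

The paper then turns to cohort-specific dynamic effects. If a linear combination of growth rates loses no variance among units untreated at $t$, it has the same mean in every cohort treated by $t$. In particular, if the never-treated lose no variance in any period, parallel trends holds for all cohorts at all dates. More generally, the missing covariance matrix tells us how to extrapolate each cohort's pretrend. When the missing variance of current growth is fully explained by lagged growth, this identifies every cohort-specific effect.

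Section 2 gives the design and assumptions, and Section 3 derives the bounds. Section 4 covers point identification and estimation. Section 5 works through an example and Section 6 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

The first contribution concerns bounds. Manski and Pepper (2018), Rambachan and Roth (2023) and Wang et al. (2026) ask the researcher to limit the size of the violation, its relation to pretrends, or the strength of a confounder. Ghanem, Sant'Anna and Wüthrich (2026) and Marx, Tamer and Tang (2023) study which selection mechanisms are compatible with parallel trends, and the former also benchmark the bias. Here the size of the bound comes from post-treatment data on the control group.

The second contribution concerns identification under endogenous timing. Earlier routes use regressors that shift the choice (Heckman and Navarro, 2007), a proxy for the confounder (Freyaldenhoven, Hansen and Shapiro, 2019), or a bias that is symmetric around the selection date (Chabé-Ferret, 2015). Among recent papers, Tang (2026) excludes timing that responds to transitory shocks, and Zhang (2026) lets the number of pre-treatment periods grow. Ishimaru (2026) notes that his conditions fail when other cohorts adopt in the meantime in response to time-varying unobservables. My results have none of these requirements. They need a distributional assumption instead, so the models are not nested.

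Several ingredients are classical. For a single probit index, the relation between the selected mean and variance is that of Heckman (1979); see also Heckman and Honoré (1990). Restricting a Gaussian vector to a convex set is known to lower its variance (Brascamp and Lieb, 1976; Kanter and Proppe, 1977), and Vempala (2010) uses this to find the directions on which a convex set depends. The constant (2) comes from differentiating the inequality of Ehrhard (1983), a standard device in convex geometry. Regression on a difference of covariance matrices appears in Rigobon (2003) and Rothenhäusler, Bühlmann and Meinshausen (2019). To my knowledge, the bounds on violations of parallel trends, their extension to heterogeneous rules, and the identification of cohort-specific effects are new.

## 2 Event studies design

A random sample of units is observed in periods $t=-L,\dots,T$, where $L\ge1$ and $T\ge1$ are fixed. I omit the unit subscript. Treatment is absorbing and starts at $E\in\{1,\dots,T,\infty\}$. Write $S_k=\Pr(E>k)$ and assume $S_T>0$. If everyone is eventually treated, the panel can be ended just before the last cohort adopts. Statements about a cohort refer to cohorts of positive probability, and all outcomes have finite variance.

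### 2.1 Defining treatment effects and missing variance

Let $Y_t$ be the observed outcome and $Y_t^\infty$ the never-treated potential outcome. The targets are the cohort-specific effects of Sun and Abraham (2021) and, when $S_t<1$, their calendar-time averages:

$$
CATT_{e,\ell}=\mathbb E[Y_{e+\ell}-Y^\infty_{e+\ell}\mid E=e],\qquad ATT_t=\mathbb E[Y_t-Y_t^\infty\mid E\le t].
$$

Let $\Delta Y_t=Y_t-Y_{t-1}$ be observed growth and $X_t=Y^\infty_t-Y^\infty_{t-1}$ untreated growth. Put $X=(X_{1-L},\dots,X_T)'$ and $\lambda=\mathbb E[X]$. Parallel trends says that $\mathbb E[X\mid E]=\lambda$. The subscript $[t]$ selects the last $L$ periods through $t$, so that $X_{[t]}=(X_{t-L+1},\dots,X_t)'$.

**Definition 1.** The *selection bias* and the *missing variance* of the units untreated at $k$ are

$$
m_k=\mathbb E[X\mid E>k]-\lambda,\qquad C_k=\operatorname{Var}(X)-\operatorname{Var}(X\mid E>k).
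$$

### 2.2 Identifying assumptions

**Assumption 1** (No anticipation). $Y_t=Y_t^\infty$ for $t<E$.

This says that future treatment does not change current outcomes. Units may still foresee their outcomes when they choose a date.

**Assumption 2** (Convex Gaussian selection). There are an unobserved type $\xi$ and an unobserved vector $G$, with $G\mid\xi\sim N(0,I_d)$, such that

$$
X=\lambda+A(\xi)G+W,\qquad \{E>k\}=\{G\in K_k(\xi)\}\quad(k=1,\dots,T),
$$

where each $K_k(\xi)$ is convex. Moreover, $\mathbb E[W\mid\xi,G]=0$, $\operatorname{Var}(W\mid\xi,G)$ does not depend on $G$, and $\operatorname{Var}(X\mid\xi)$ does not depend on $\xi$. One of the following holds:

* (i) *Common rule.* There is a single type. Put $\kappa_k=\kappa(S_k)$, with $\kappa(1)=0$.
* (ii) *Heterogeneous rules.* $\Pr(E=\infty\mid\xi)>1/2$ almost surely. Put $\kappa_k=1$.

The dimension $d$, the loadings and the sets are unknown. Outcome levels, time effects and treatment effects are unrestricted. Outcomes need not be Gaussian, since $W$ can have any distribution and serial correlation. In case (ii), the distribution of types is arbitrary. Assumption 2 replaces parallel trends across cohorts.

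**Assumption 3** (Stable covariances). $\operatorname{Var}(X_{[t]})=\operatorname{Var}(X_{[0]})$ for $t=1,\dots,T$.

This holds when untreated growth is covariance stationary around arbitrary time effects. It allows a unit root in levels. Under Assumptions 1 and 3, the observed matrix

$$
D_t=\operatorname{Var}(\Delta Y_{[0]})-\operatorname{Var}(\Delta Y_{[t]}\mid E>t)\tag{3}
$$

is the block of $C_t$ that belongs to the periods $[t]$.

### 2.3 Relevance to models of treatment timing

The leading example of a common rule is the *threshold rule*

$$
E=\min\{s\in\{1,\dots,T\}:V_s>c_s\},\tag{4}
$$

where $\min\emptyset=\infty$, each $V_s$ is linear in $G$, and the $c_s$ are real numbers. The set $K_k$ is then an intersection of half-spaces. This is a dynamic probit with unrestricted thresholds and serial correlation. The index may combine a Gaussian unit effect, recent earnings as in Ashenfelter and Card (1985), news about future earnings, and the expected gain from treatment. Replacing $V_s$ by any convex function of $G$, such as the largest of several indices, preserves Assumption 2.

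## 3 Selection bias and missing variance

### 3.1 Interpreting missing variance under the selection assumption only

**Theorem 1.** *Under Assumption 2, for every $k$ and every vector $a$:*

*(a) $(a'm_k)^2\le\kappa_k\,a'C_ka$. Equivalently, $m_km_k'\preceq\kappa_kC_k$ in the positive semidefinite order.*

*(b) If $a'C_ka=0$, then $\mathbb E[a'X\mid E=e]=\mathbb E[a'X\mid E>k]=a'\lambda$ for every cohort $e\le k$.*

Part (a) concerns the control group. Part (b) reaches each treated cohort separately, so the biases of two cohorts cannot cancel and leave the variance of the control group unchanged.

### 3.2 Interpreting missing variance under stable covariances

Taking $k=T$ in Theorem 1(b) gives an observable sufficient condition for parallel trends.

**Corollary 1.** *Under Assumptions 1–3, if $\operatorname{Var}(\Delta Y_t\mid E=\infty)=\operatorname{Var}(\Delta Y_0)$, then $\mathbb E[X_t\mid E]=\lambda_t$. If this equality of variances holds in every period, parallel trends holds for all cohorts, before and after treatment.*

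When variance is missing, we obtain bounds, and pretrends help to tighten them. Fix $1\le t\le L$. Let $P=(\Delta Y_s)_{t-L<s\le0}$ collect the pre-treatment growth rates in the window $[t]$, and let $\pi=\mathbb E[P\mid E>t]-\mathbb E[P]$ be the pretrend of the control group. The vector $(P',Y^\infty_t-Y^\infty_0)'$ is linear in $X_{[t]}$, so its missing variance $H$ can be computed from $D_t$. Partition $H$ accordingly and define

$$
H=\begin{pmatrix}H_{11}&h\\h'&H_{22}\end{pmatrix},\qquad b=H_{11}^+h,\qquad r=H_{22}-h'H_{11}^+h,\qquad q=\pi'H_{11}^+\pi,\tag{5}
$$

where $+$ denotes the Moore–Penrose inverse. If $t=L$, then $P$ is empty, $b'\pi=q=0$ and $r=H_{22}$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $S_t<1$.*

*(a) Let $d_s=\operatorname{Var}(\Delta Y_0)-\operatorname{Var}(\Delta Y_s\mid E>s)$. For any $t\le T$,*

$$
\Big|(1-S_t)ATT_t-\sum_{s=1}^t\big(\mathbb E[\Delta Y_s]-\mathbb E[\Delta Y_s\mid E>s]\big)\Big|\le\sum_{s=1}^t\sqrt{\kappa_sd_s}.
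$$

*(b) For $t\le L$, we have $q\le\kappa_t$ and*

$$
\Big|ATT_t-DID_t-\frac{b'\pi}{1-S_t}\Big|\le\frac{\sqrt{r(\kappa_t-q)}}{1-S_t}.\tag{6}
$$

*The same holds with $P$ omitted, which under a common rule gives (1).*

*(c) Under a common rule, (6) is the best bound that uses only $(S_t,DID_t,\pi,H)$. Every interior point of the interval is the value of $ATT_t$ in some model that satisfies Assumptions 1, 2(i) and 3 and has the same values of these four quantities.*

Part (a) needs only two pre-treatment observations of the outcome and covers every later date. In part (b), the pretrend moves the center of the interval. It also shortens the interval, because the pretrend and the post-treatment bias must jointly satisfy the inequality of Theorem 1(a).

The multiplier $\sqrt{\kappa(S)}/(1-S)$ in (1) takes the following values.

| Untreated share $S$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
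| $\kappa(S)$ | 2.13 | 1 | 0.39 | 0.13 |
| Multiplier | 1.95 | 2 | 2.48 | 3.63 |

Parts (a) and (b) use only an upper bound on the population variance. If Assumption 3 is weakened to $\operatorname{Var}(X_{[t]})\preceq\operatorname{Var}(X_{[0]})+B_t$ for given matrices $B_t$, they hold with $D_t+B_t$ in place of $D_t$.

### 3.3 Intuition for the constants

Let $T=1$, let $G$ be scalar and let $X_1=G$. A fraction $\varepsilon$ of units stays untreated when $G\le c$, and the other units are never treated. Put $S=1-\varepsilon+\varepsilon\Phi(c)$ and $x=\varepsilon\phi(c)/S$. Among untreated units, $G$ has mean $-x$ and second moment $1-cx$. Hence

$$
\text{squared bias}=x^2,\qquad\text{missing variance}=x(x+c).\tag{7}
$$

With $\varepsilon=1$, the ratio of the two is $\kappa(S)$. Theorem 1 therefore says that, among convex sets of a given probability in any dimension, a half-space produces the most bias per unit of missing variance.

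Now let $c\downarrow0$ and adjust $\varepsilon$ to hold $S\in(1/2,1)$ fixed. The ratio tends to one, so the constant for heterogeneous rules is also optimal.

Finally, take any $c<0$. As $\varepsilon$ runs from zero to one, $x+c$ runs from $c<0$ to $c+\phi(c)/\Phi(c)>0$. At some $\varepsilon$ there is bias but no missing variance. The number $1/2$ in Assumption 2(ii) therefore cannot be lowered.

The distributional assumption cannot simply be dropped either. If $G$ is exponential and units stay untreated when $G>c>0$, the mean of $G$ among them rises by $c$ while its variance is unchanged.

### 3.4 Bias that pretrends do not detect

Let $T=1$, let $G$ and $\tilde G$ be independent standard normals, and let $E=1$ exactly when $G>0$. Consider two models, with

$$
X_1=G+|\tilde G|\qquad\text{and}\qquad X_1=-(G+|\tilde G|).
$$

In both, the initial outcome is zero and earlier growth rates are i.i.d. normal with variance $\operatorname{Var}(X_1)$, independent of $(G,\tilde G)$. Treated units have $\Delta Y_1=0$. Both models satisfy Assumptions 1–3.

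Given $G\le0$, the variable $G+|\tilde G|$ is symmetric about zero. The two models thus generate the same distribution of all observed data, with no pretrend and $DID_1=0$. Yet $ATT_1$ is $-2\sqrt{2/\pi}$ in the first and $2\sqrt{2/\pi}$ in the second, where $\pi$ here is the usual constant. The missing variance is $2/\pi$, so these values are exactly the endpoints in (1). In this example, no feature of the data can shorten the interval.

## 4 Alternative estimation method

### 4.1 Identification of $CATT_{e,\ell}$

In Section 3.4, selection acts on a shock that is unrelated to all earlier outcomes. The following observed quantity measures how much selection of that kind is present:

$$
r_s=\min_{b\in\mathbb R^{L-1}}\ (-b',1)\,D_s\,(-b',1)'.\tag{8}
$$

Let $b_s$ be any minimizer. It is the coefficient from a regression of current growth on lagged growth, computed with the missing covariance matrix in place of the ordinary one. Write $s^-$ for the periods $s-L+1,\dots,s-1$.

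For each cohort $e$, set $x_{e,s}=\mathbb E[\Delta Y_s\mid E=e]$ for $s<e$. For $s\ge e$, define recursively

$$
x_{e,s}=\mathbb E[\Delta Y_s\mid E>s]+b_s'\big(x_{e,s^-}-\mathbb E[\Delta Y_{s^-}\mid E>s]\big).\tag{9}
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\ell\ge0$, $e+\ell\le T$, and $r_s=0$ for $s=e,\dots,e+\ell$. Then*

$$
CATT_{e,\ell}=\mathbb E[Y_{e+\ell}-Y_{e-1}\mid E=e]-\sum_{s=e}^{e+\ell}x_{e,s}.\tag{10}
$$

*Equation (10) also holds, for any vectors $b_s$, under Assumption 1 and parallel trends alone.*

The formula thus recovers the same effects as the method of Sun and Abraham when trends are parallel, and it remains valid in models where they are not. The next result describes those models.

**Proposition 1.** *Suppose Assumptions 1, 2(i) and 3 hold with the threshold rule (4).*

*(a) $r_t=0$ if and only if every linear combination of $V_1,\dots,V_t$ that is uncorrelated with $X_{t^-}$ is also uncorrelated with $X_t$. In particular, $r_t=0$ if the matrix $\operatorname{Cov}(X_{t^-},(V_1,\dots,V_t))$ has full column rank.*

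*(b) Suppose $Y_t^\infty=\alpha+\vartheta_t+\eta_t+\epsilon_t$ and $V_s=-\eta_{s-1}+\zeta_s$. Here the $\vartheta_t$ are constants, the processes $\eta$, $\zeta$ and $\epsilon$ are independent, $\zeta$ is Gaussian, and $\eta$ is a stationary Gaussian process with nonsingular covariance matrices. Then $r_t=0$ for every $t\le\min(T,L-1)$.*

When $t\le L-1$, the matrix in (a) has at least as many rows as columns, so full rank fails only on a set of matrices of measure zero. Part (a) allows foresight. Part (b) is a staggered version of Ashenfelter's (1978) dip, with a latent driver and noise whose serial correlations are both unknown.

When $r_s>0$, the error in step $s$ of the recursion is still controlled, provided the indices are not too collinear.

**Proposition 2.** *Suppose Assumption 2(i) holds with the threshold rule (4), and the correlation matrix of $(V_1,\dots,V_t)$ has all eigenvalues at least $\delta>0$. There is a finite $M$, depending only on $\delta$ and $S_1,\dots,S_t$, such that for all $a$ and all $e\le t$,*

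$$
\big(\mathbb E[a'X\mid E=e]-\mathbb E[a'X\mid E>t]\big)^2\le M\,a'C_ta.
$$

Under Assumptions 1 and 3, the true counterfactual means therefore satisfy step $t$ of (9) up to an error of at most $\sqrt{Mr_t}$.

### 4.2 Missing-variance estimator

For each $s$, fix a set of lags whose block of $D_s$ is nonsingular and which suffices to attain the minimum in (8). Any maximal nonsingular principal block of the lags has this property.

**Step 1.** Estimate $D_s$ by the sample analog of (3), and solve the normal equations for $b_s$ on the chosen lags.

**Step 2.** Run (9) with sample means, and obtain $\widehat{CATT}_{e,\ell}$ from (10).

**Step 3.** At each relative period, average these estimates with sample cohort shares, as in the interaction-weighted estimator of Sun and Abraham.

Suppose outcomes have finite fourth moments, Assumptions 1–3 hold, and $r_s=0$ at the dates used. Each estimate is then a function of finitely many sample means that is smooth near the population values. By Theorem 3 and the delta method, it is $\sqrt N$-consistent and asymptotically normal in the number of units $N$. This statement treats the sets of lags as given.

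A finite sample cannot confirm that $r_s$ is exactly zero. Inference on $ATT_t$ does not need that equality. Take a confidence region for the shares, means and covariances in Theorem 2, and report the union of the resulting intervals. Its coverage is at least that of the region.

## 5 Illustration

Let $L=3$, $T=2$, and

$$
Y_t^\infty=\alpha+\vartheta_t-2V_{t+1}-3V_t,
$$

with i.i.d. standard normal $V_t$. Units adopt at the first $s\in\{1,2\}$ with $V_s>0$, and treatment has no effect. The shock that causes adoption lowers the outcome in the preceding period and lowers it further in the period of adoption.

Let $\mu=\mathbb E|V_1|\approx0.80$. Net of time effects, the mean of $(X_0,X_1,X_2)$ is $\mu(-2,-1,3)$ in cohort 1, $\mu(2,-1,-4)$ in cohort 2, and $\mu(2,3,-2)$ among the never-treated.

Conditioning on $V_s\le0$ lowers the variance of $V_s$ by $\mu^2$. With $u=(0,-2,-1)'$ and $v=(-2,-1,3)'$, we get

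$$
D_1=\mu^2uu',\qquad D_2=\mu^2(uu'+vv').
$$

Hence $r_1=r_2=0$, with $b_1=(0,\tfrac12)'$ and $b_2=(-\tfrac74,\tfrac12)'$. The population values of three estimators follow. Both difference-in-differences (DID) rows use the base period $e-1$.

| | $(e,\ell)=(1,0)$ | $(1,1)$ | $(2,0)$ |
|---|---|---|---|
| True effect | 0 | 0 | 0 |
| DID, never-treated controls | −3.19 | 0.80 | −1.60 |
| DID, not-yet-treated controls | −1.60 | 0.80 | −1.60 |
| Missing-variance estimator | 0 | 0 | 0 |

The pretrend of cohort 1 shows a fall, but it does not show whether the fall will continue or reverse. The covariances of the control group show that it continues for one period and then reverses.

## 6 Conclusions

Under convex Gaussian selection and stable covariances, a violation of parallel trends must reduce the variance of the control group. The size of the reduction bounds the bias in calendar-time average effects, with an optimal constant. When the reduction is explained by lagged growth, it identifies the dynamic effects of each cohort. Researchers can report the control group's missing variance next to the usual event study plot, since it is informative about the periods after treatment.

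The results have limits. Section 3.3 shows that they can fail with non-Gaussian selection variables, or with heterogeneous rules under which some types are more likely than not to adopt. The bounds grow with the square root of the missing variance, so small errors in Assumption 3 can matter. I have proved optimality one date at a time for the stated moments, and have not derived the joint identified set from the full distribution of the data.

## Appendix A. Properties of Gaussian vectors restricted to convex sets

Let $G$ be standard normal in $\mathbb R^d$, with law $\gamma$. I use two published results.

* **Prékopa (1973).** Integrating a log-concave function over some of its arguments gives a log-concave function of the others.
* **Ehrhard (1983).** For convex sets $K$ and $K'$ with measures in $(0,1)$, and $\theta\in[0,1]$,
$$
\Phi^{-1}\big(\gamma((1-\theta)K+\theta K')\big)\ge(1-\theta)\Phi^{-1}(\gamma(K))+\theta\Phi^{-1}(\gamma(K')).
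$$

For a convex set $K$ with $S=\gamma(K)>0$, write

$$
\mu_K=\mathbb E[G\mid G\in K],\qquad Q_K=I-\operatorname{Var}(G\mid G\in K).
$$

**Lemma 1.** *For every unit vector $u$, $u'Q_Ku\ge0$. If $u'Q_Ku=0$, then $u'G$ is independent of the event $\{G\in K'\}$ for every convex $K'$ with $\gamma(K\setminus K')=0$, including $K$ itself.*

*Proof.* Put $Z=u'G$ and $g(x)=\Pr(G\in K\mid Z=x)$. By Prékopa's theorem, $g$ is log-concave. Given $G\in K$, the density of $Z$ is $f=\phi g/S$. Let $\bar z$ be its mean and let $f_0(x)=\phi(x-\bar z)$. The ratio $f/f_0$ is log-concave, so $J=\{f>f_0\}$ is an interval.

Suppose $f$ and $f_0$ are not equal almost everywhere. Both integrate to one, so $J$ has positive length and is not the whole line. If $J$ were a half-line with endpoint $x_1$, then $(x-x_1)(f-f_0)$ would have one sign and a nonzero integral, contradicting the equality of the means. So $J$ has finite endpoints $x_1<x_2$, and

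$$
\operatorname{Var}(Z\mid G\in K)-1=\int(x-x_1)(x-x_2)\,(f-f_0)(x)\,dx<0.
$$

If instead $f=f_0$ almost everywhere, the variance is one. This proves the inequality.

In the equality case, $g$ is proportional to $e^{\bar zx}$ almost everywhere. Since $g\le1$, we get $\bar z=0$ and $g=S$. The function $\Pr(G\in K'\mid Z=x)$ is then log-concave and at least $S$. Its logarithm is concave and bounded below on $\mathbb R$, and hence constant. ∎

**Lemma 2.** *$\mu_K\mu_K'\preceq\kappa(S)Q_K$. Also, $\kappa(S)>0$ for $S<1$, and $\kappa(S)<1$ for $S>1/2$.*

*Proof.* If $S=1$, both sides vanish. Otherwise let

$$
F(y)=\gamma(K-y)=\int_K\phi_d(g-y)\,dg,
$$

where $\phi_d$ is the density of $G$. The function $F$ is smooth and takes values in $(0,1)$. Convexity of $K$ gives

$$
(1-\theta)(K-y)+\theta(K-\tilde y)=K-\big((1-\theta)y+\theta\tilde y\big).
$$

By Ehrhard's inequality, $\Phi^{-1}\circ F$ is therefore concave. Differentiating under the integral,

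$$
\nabla F(0)=S\mu_K,\qquad\nabla^2F(0)=S(\mu_K\mu_K'-Q_K).
$$

With $c=\Phi^{-1}(S)$, the first two derivatives of $\Phi^{-1}$ at $S$ are $1/\phi(c)$ and $c/\phi(c)^2$. Hence

$$
0\succeq\nabla^2(\Phi^{-1}\circ F)(0)=\frac S{\phi(c)}\Big[\Big(1+\frac{cS}{\phi(c)}\Big)\mu_K\mu_K'-Q_K\Big].
$$

The coefficient on $\mu_K\mu_K'$ is $1/\kappa(S)$. It is positive because $\phi(c)+c\Phi(c)=\int_{-\infty}^c\Phi>0$, and it exceeds one when $c>0$. ∎

**Lemma 3.** *Let $S\in(0,1)$, let $H$ be a positive semidefinite $d\times d$ matrix, and suppose $mm'\preceq\rho H$ for some $0\le\rho<\kappa(S)$. Then there are a ball $K$ with $\gamma(K)=S$ and a matrix $A$ such that $A\mu_K=m$ and $AQ_KA'=H$.*

*Proof.* For $\theta\ge0$, let $K(\theta)$ be the ball of measure $S$ centered at $(\theta,0,\dots,0)$. Its radius and conditional moments are continuous in $\theta$. Membership in a bounded set of positive measure cannot be independent of $u'G$, so $Q_{K(\theta)}$ is positive definite by Lemma 1.

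By symmetry, $Q_{K(\theta)}$ is diagonal and only the first coordinate of $\mu_{K(\theta)}$ can be nonzero. Thus

$$
\psi(\theta):=\mu_{K(\theta)}'Q_{K(\theta)}^{-1}\mu_{K(\theta)}=\frac{\mathbb E[G_1\mid G\in K(\theta)]^2}{1-\operatorname{Var}(G_1\mid G\in K(\theta))},
$$

and $\psi(0)=0$.

For $\theta>0$, the ball can be written as $\{g:|g|^2/(2\theta)-g_1\le c_\theta\}$, where $c_\theta$ is the $S$-quantile of $|G|^2/(2\theta)-G_1$. As $\theta\to\infty$, $c_\theta\to\Phi^{-1}(S)$, and the indicator of the ball converges almost everywhere to that of a half-space. Dominated convergence and (7) with $\varepsilon=1$ give $\psi(\theta)\to\kappa(S)$.

The hypothesis implies that $m$ lies in the range of $H$ and that $m'H^+m\le\rho$. Choose $\theta$ with $\psi(\theta)=m'H^+m$, and put $K=K(\theta)$. The vectors $Q_K^{-1/2}\mu_K$ and $(H^+)^{1/2}m$ have the same length, so some orthogonal matrix $O$ maps the first to the second. Take $A=H^{1/2}OQ_K^{-1/2}$. ∎

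## Appendix B. Proofs of the main results

### Proof of Theorem 1

Fix $a$ and $k$. Write $K=K_k(\xi)$, $S(\xi)=\gamma(K)$ and $v=A(\xi)'a$. The event $\{E>k\}$ is determined by $(\xi,G)$, so the conditions on $W$ give

$$
\beta(\xi):=\mathbb E[a'X\mid\xi,E>k]-a'\lambda=v'\mu_K,
$$

$$
\omega(\xi):=\operatorname{Var}(a'X\mid\xi)-\operatorname{Var}(a'X\mid\xi,E>k)=v'Q_Kv.
$$

By Lemmas 1 and 2, $\omega(\xi)\ge0$ and $\beta(\xi)^2\le\kappa(S(\xi))\,\omega(\xi)$. With a single type, this is part (a).

In case (ii), let $\mathbb E_k$ denote expectation over $\xi$ given $E>k$. The mean and variance of $X$ do not depend on $\xi$, so $\operatorname{Var}(a'X\mid\xi)=\operatorname{Var}(a'X)$. Also $a'm_k=\mathbb E_k[\beta]$. The law of total variance gives

$$
a'C_ka=\mathbb E_k[\omega-\beta^2]+(a'm_k)^2\ge\mathbb E_k\big[(1-\kappa(S(\xi)))\,\omega(\xi)\big]+(a'm_k)^2.\tag{11}
$$

Since $S(\xi)>1/2$, we have $\kappa(S(\xi))<1$, which proves part (a).

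For part (b), suppose $a'C_ka=0$. Then $\omega(\xi)=0$ almost surely. This is immediate in case (i). In case (ii) it follows from (11), because $S(\xi)>0$ makes the law of $\xi$ given $E>k$ equivalent to its unconditional law.

Fix such a type. For $j\le k$, the set $K_j(\xi)$ is convex and contains $K_k(\xi)$ up to a null set. Either $v=0$, or Lemma 1 applies to $v/|v|$. In both cases,

$$
\mathbb E[v'G\,\mathbf 1\{E>j\}\mid\xi]=0\qquad\text{for }j=0,\dots,k.
$$

Since $\mathbb E[W\mid\xi,G]=0$, it follows that $\mathbb E[a'(X-\lambda)\mathbf 1\{E>j\}]=0$ for the same $j$. The case $j=k$ gives the claim for the control group. The difference between $j=e-1$ and $j=e$ gives it for cohort $e$. ∎

### Proof of Corollary 1

Assumption 3 implies that $\operatorname{Var}(X_t)$ is the same in all periods. By Assumption 1, the stated equality then says that the diagonal entry of $C_T$ for period $t$ is zero. Apply Theorem 1(b) with $k=T$. ∎

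### Proof of Theorem 2

(a) By Assumption 1,

$$
(1-S_t)ATT_t=\mathbb E[Y_t-Y_t^\infty]=\sum_{s=1}^t\big(\mathbb E[\Delta Y_s]-\lambda_s\big).
$$

Theorem 1(a) and (3) give $|\mathbb E[\Delta Y_s\mid E>s]-\lambda_s|\le\sqrt{\kappa_sd_s}$. Sum over $s$.

(b) Let $U=Y_t^\infty-Y_0^\infty$ and $n=\mathbb E[U\mid E>t]-\mathbb E[U]$. Then

$$
DID_t-ATT_t=\mathbb E[U\mid E\le t]-\mathbb E[U\mid E>t]=-\frac n{1-S_t}.\tag{12}
$$

Put $m=(\pi',n)'$. Theorem 1(a) gives $mm'\preceq\kappa_tH$, with $\kappa_t>0$. So $H$ is positive semidefinite, and both $h$ and $\pi$ lie in the range of $H_{11}$.

Define $z=(-b',1)'$, $y=((H_{11}^+\pi)',0)'$ and $\nu=n-b'\pi$. Then

$$
z'm=\nu,\qquad z'Hz=r,\qquad y'm=y'Hy=q,\qquad y'Hz=0.
$$

Applying the matrix inequality to $y$ gives $q\le\kappa_t$. If $r=0$, applying it to $z$ gives $\nu=0$. If $r>0$, applying it to $y+(\nu/r)z$ gives $(q+\nu^2/r)^2\le\kappa_t(q+\nu^2/r)$. In both cases $\nu^2\le r(\kappa_t-q)$, and (12) yields (6). The same argument works with $P$ omitted.

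(c) An interior point exists only when $r>0$ and $q<\kappa_t$. It corresponds to a number $\nu$ with $\rho:=q+\nu^2/r<\kappa(S_t)$. Put $m=(\pi',b'\pi+\nu)'$. Any vector $w$ can be written as $(w_1',0)'+w_2z$, and the Cauchy–Schwarz inequality gives

$$
(w'm)^2=(w_1'\pi+w_2\nu)^2\le\rho\,(w_1'H_{11}w_1+w_2^2r)=\rho\,w'Hw.
$$

Lemma 3 supplies a ball $K$ and a matrix $A$. Use the rows of $A$ as the loadings of the coordinates of $P$ and of $X_t$, and give all other periods zero loadings. Call the full loading matrix $\bar A$.

Let $W$ be independent of $G$ and normal, with mean zero and variance $\sigma^2I-\bar A\bar A'$ for a large enough $\sigma$. Then $\operatorname{Var}(X)=\sigma^2I$, so Assumption 3 holds. Set $E=\infty$ if $G\in K$ and $E=1$ otherwise, and impose Assumption 1. This model has the required $S_t$, $\pi$ and $H$. Choose the treated outcomes so that it has the required $DID_t$. By (12), its $ATT_t$ is the chosen point. ∎

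### Proof of Theorem 3

Let $a$ equal $(-b_s',1)'$ on the periods $[s]$ and zero elsewhere. Then $a'C_sa=r_s=0$. For $e\le s$, Theorem 1(b) and Assumption 1 give

$$
\mathbb E[X_s-b_s'X_{s^-}\mid E=e]=\mathbb E[\Delta Y_s-b_s'\Delta Y_{s^-}\mid E>s].
$$

So $\mathbb E[X_s\mid E=e]$ satisfies (9) for $s=e,\dots,e+\ell$. It equals $x_{e,s}$ for $s<e$ by Assumption 1, and hence for all $s\le e+\ell$ by induction. Summing over $s$ and using $Y_{e-1}=Y^\infty_{e-1}$ in cohort $e$ gives (10).

Under parallel trends, both sides of the display equal $\lambda_s-b_s'\lambda_{s^-}$ for any $b_s$, and the same induction applies. ∎

### Proof of Proposition 1

(a) I first show that $a'C_ta=0$ if and only if $\operatorname{Cov}(a'X,V_s)=0$ for all $s\le t$. Put $Z=a'AG$, and note that $\operatorname{Cov}(a'X,V_s)=\operatorname{Cov}(Z,V_s)$.

If all these covariances vanish, then $Z$ is independent of $\{E>t\}$ and $a'C_ta=0$. If one of them is nonzero, then

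$$
\Pr(E>t\mid Z=x)\le\Pr(V_s\le c_s\mid Z=x),
$$

and the right side tends to zero as $x$ goes to one of $\pm\infty$. So $Z$ is not independent of $\{E>t\}$, and Lemma 1 gives $a'C_ta>0$.

Hence $r_t=0$ exactly when the row $\operatorname{Cov}(X_t,(V_1,\dots,V_t))$ is a linear combination of the rows of $\operatorname{Cov}(X_{t^-},(V_1,\dots,V_t))$. This holds exactly when the row vanishes on the kernel of that matrix, which is the stated condition.

(b) Since $t\le L-1$, the periods $t^-$ include $0,\dots,t-1$. Suppose $\sum_{s=1}^tw_sV_s$ is uncorrelated with $X_0,\dots,X_{t-1}$. Then $\sum_sw_s\eta_{s-1}$ has the same covariance $c$ with each of $\eta_{-1},\dots,\eta_{t-1}$. Let $\Gamma$ be the positive definite Toeplitz covariance matrix of these variables, indexed by $0,\dots,t$. Then

$$
\Gamma(0,w_1,\dots,w_t)'=c\mathbf 1.
$$

Suppose $c\ne0$. Then the first entry of $\Gamma^{-1}\mathbf 1$ is zero, so the entries of $y=\Gamma^{-1}(1,0,\dots,0)'$ sum to zero. Put $z_j=y_0+\dots+y_j$, so that $z_t=0$, and let $\tilde z=(0,z_0,\dots,z_{t-1})'$. We have $z=y+\tilde z$ and $\tilde z'\Gamma y=0$. Because $\Gamma$ is Toeplitz, $z'\Gamma z=\tilde z'\Gamma\tilde z$. Therefore $y'\Gamma y=0$, a contradiction.

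So $c=0$ and $w=0$. The matrix in part (a) has full column rank. ∎

### Proof of Proposition 2

Standardize $V=(V_1,\dots,V_t)'$ and let $R$ be its correlation matrix. Since $R$ is nonsingular, $1>S_1>\dots>S_t>0$.

For any nonsingular correlation matrix $R$, these shares determine the thresholds one at a time. Indeed, $\Pr(V_1\le c_1,\dots,V_k\le c_k)$ increases strictly from $0$ to $S_{k-1}$ in $c_k$. This probability is jointly continuous in $R$ and the thresholds, so the thresholds are continuous in $R$. The same is then true of

$$
\Delta_e(R)=\mathbb E[V\mid E=e]-\mathbb E[V\mid E>t],\qquad Q(R)=R-\operatorname{Var}(V\mid E>t).
$$

Every nonzero linear combination of $V$ is correlated with some $V_s$. The first step in the proof of Proposition 1 therefore shows that $Q(R)$ is positive definite.

Write $a'AG=\beta'V+Z$, with $Z$ independent of $V$. The difference of means in the proposition is $\beta'\Delta_e(R)$, and $a'C_ta=\beta'Q(R)\beta$. By the Cauchy–Schwarz inequality, the claim holds with

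$$
M=\max_{e\le t}\ \max_R\ \Delta_e(R)'Q(R)^{-1}\Delta_e(R),
$$

where $R$ ranges over the correlation matrices with all eigenvalues at least $\delta$. This set is compact, so $M$ is finite. ∎
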